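# Spearman Rank Correlation Screening When Censoring Depends on Unknown Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

We propose a Spearman screening procedure for ultrahigh-dimensional survival data in which censoring is driven by a few unidentified covariates. No model is imposed on the response or on the dependence among the predictors. Suppose that the censoring hazard is an $\alpha$-smooth function of $d$ unknown covariates. For $0<\tau<\min(\alpha/d,1/2)$, the procedure estimates all $p$ Spearman indices to within $cn^{-\tau}$, with failure probability at most $p\exp(-bn^{1-2\tau})$. This is the complete-data bound. The earlier theorem required the response and the censoring time to be independent given each single predictor. Sure screening and rank consistency follow, and lower bounds show that the smoothness threshold and the admissible order of $\log p$ are optimal. In an example, our procedure retains an active predictor that no marginal statistic can distinguish from noise.

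## 1 Introduction

Survival studies often record far more covariates than subjects. Since Fan and Lv (2008), a standard first step has been to rank the covariates by a marginal index and discard those with small values.

For a censored response, many model-free indices are estimated under covariate-independent censoring. Examples include Kendall's correlation (Song et al. 2014) and a revised Chatterjee correlation (Chen, Peng and Zhou 2026). He, Wang and Hong (2013) allowed dependence on the predictor being screened by using a local Kaplan–Meier estimator. Wang, Yan and Yan (2023), hereafter WYY, followed this route for Spearman's index. Their Theorem 1 states the tail bound $O\{p(n+1)\exp(-bn^{1-2\tau})\}$, assuming that the response $Y$ and the censoring time $C$ are independent given $X_k$ for every $k$.

However, this assumption is very restrictive. If even one predictor is independent of $(Y,C)$, it forces $Y$ and $C$ to be unconditionally independent. It also fails in the first simulation design of WYY, where $Y$ and $C$ share predictors. Xu, Li and Ying (2020) accommodate heterogeneous censoring with a Gehan-type statistic, but Section 4 shows that a statistic using one covariate at a time cannot in general recover Spearman's index.

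Related work treats censoring or missingness that depends on several covariates. For $d$ known covariates, Ausset, Clémençon and Portier (2022) bound the error of leave-one-out kernel weighting by a multiple of $\sqrt{x/n}+(x+\log n)/(nh^d)+h^2$, with probability $1-e^{-x}$ and bandwidth $h$. Their smoothness conditions involve the response and the design, and the bound yields the exponent $n^{1-2\tau}$ only for $d\le2$. Wang and Shah (2020) allow unknown relevant covariates and an arbitrary response, under a sparse logistic propensity model. Han and Wang (2013) allow a fixed number of parametric candidate models.

This article makes three contributions.

- It establishes the tail bound of WYY, without the factor $n+1$, when censoring depends nonparametrically on an unknown set of covariates.
- It reaches the optimal threshold $\tau=\min(\alpha/d,1/2)$ without knowledge of $\alpha$ or $d$. Knowing the censoring covariates would not improve this threshold.
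- It proves a sub-Gaussian inequality for estimated censoring weights that holds for every design and every configuration of the responses.

Several ingredients are borrowed. Censoring weights based on Aalen's (1989) regression appear in Satten, Datta and Robins (2001). The orthogonality used below is that of recursive residuals (Brown, Durbin and Evans 1975), and Lemma 1 is the Rademacher–Menshov dyadic argument. Minimax comparisons between pairs of nuisance models are used by Cui and Tchetgen Tchetgen (2019). Our smoothness lower bound adapts the perturbations of Robins et al. (2009) and moment matching over a rough design, as used by Aronow and Lopatto (2026).

## 2 Screening Procedures

We observe $n$ independent copies of $(\boldsymbol X,Y^*,\delta)$, where $Y^*=Y\wedge C$, $\delta=I(Y\le C)$ and $C>0$. The vector $\boldsymbol X\in[0,1]^p$ has continuous marginal distribution functions $F_k$. Unbounded covariates are first transformed monotonically, and smoothness then refers to the transformed scale.

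The response lies in $[0,1]$ and may have atoms. If the survival time can exceed the follow-up period, its Spearman index is generally not identifiable. In that case $Y$ denotes the survival time truncated at a fixed horizon, which is rescaled to $1$.

Let $Y'$ be an independent copy of $Y$, and put $\chi(y,y')=I(y'<y)+\frac12I(y'=y)$. The index is
$$\omega_k=E\big[\{F_k(X_k)-\tfrac12\}\chi(Y,Y')\big].$$
For continuous $Y$ it equals $E\{F_k(X_k)F(Y)\}-1/4$, the index of WYY.

The procedure uses an upper bound $s$ on the number of censoring covariates and an upper bound $L$ on the censoring hazard. For each $k$, let $\mathcal S_k$ be a family of nonempty subsets of $\{1,\dots,p\}$ of size at most $s$. By default it contains all such subsets. Write $M=\max_k|\mathcal S_k|\le p^s$.

**Features.** Put $J=\lceil\log_2n\rceil$. For a set $S$, let $\phi_S(\boldsymbol x)$ be the vector with entries
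$$\{(J+1)(s+1)^s\}^{-1/2}\,I(\boldsymbol x_S\in q)\,\{2^l(\boldsymbol x_S-\boldsymbol x_q)\}^{\nu}.$$
Here $0\le l\le J$, the cube $q$ ranges over the dyadic partition of $[0,1]^{|S|}$ with side $2^{-l}$, $\boldsymbol x_q$ is its lower corner, and $\nu\in\{0,\dots,s\}^{|S|}$. Then $\|\phi_S\|\le1$ in Euclidean norm. For a pair of sets $(S,T)$, define
$$\Gamma_{ij}=\tfrac12\{\phi_S(\boldsymbol X_i)^\top\phi_S(\boldsymbol X_j)+\phi_T(\boldsymbol X_i)^\top\phi_T(\boldsymbol X_j)\}.\tag{1}$$

**Weights.** Let $\rho=\log^4n$, and let $R(y)=\{i:Y_i^*\ge y\}$ be the risk set. Let $Q(y)$ be the matrix $(\mathrm I+\Gamma_{R(y)R(y)}/\rho)^{-1}$, padded with zeros to size $n\times n$. Define
$$h_{ji}(y)=-Q_{ji}(y)/Q_{jj}(y)\qquad\text{for distinct }i,j\in R(y),$$
and $h_{ji}(y)=0$ otherwise. These are the coefficients with which ridge regression predicts subject $j$ from the other subjects at risk.

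When subject $i$ is censored, the weight of subject $j$ is multiplied by $1+h_{ji}$. Precisely,
$$z_j(y)=\sum_{i:\,\delta_i=0,\ Y_i^*\le y}\log\{1+h_{ji}(Y_i^*)\},\qquad w_j=\delta_j\,\psi\{z_j(1)\},$$
where $\psi(u)=e^u$ for $u\le L+1$ and $\psi(u)=e^{L+1}(2-e^{L+1-u})$ for $u>L+1$. The function $\psi$ is bounded, and $\psi'$ is bounded and Lipschitz.

**Utility.** With $\widehat F_k$ the empirical distribution function of $X_k$, set
$$\widehat\omega_k^{S,T}=\frac1{n^2}\sum_{i,j}w_iw_j\{\widehat F_k(X_{ki})-\tfrac12\}\chi(Y_i^*,Y_j^*).$$
This estimate is symmetric in $(S,T)$, and we show that it is accurate if either set is the correct one. The proposed utility and screening set are
$$\widehat\omega_k=\min_{S\in\mathcal S_k}\max_{T\in\mathcal S_k}\widehat\omega_k^{S,T},\qquad \widehat{\mathcal A}=\{k:|\widehat\omega_k|\ge cn^{-\tau}\}.\tag{2}$$
The censoring covariates are never selected, so their effects need not be large enough to detect.

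## 3 Theoretical Properties

Let $\mathcal D$ be the set of predictors on which the conditional law of $Y$ given $\boldsymbol X$ depends. We use the following conditions.

**(C1)** $\min_{k\in\mathcal D}|\omega_k|>2cn^{-\tau}$ for some $c>0$.

**(C2)** $\min_{k\in\mathcal D}|\omega_k|-\max_{k\notin\mathcal D}|\omega_k|\ge c_1n^{-\kappa}$ for some $c_1>0$.

**(C3)** There are $\alpha>0$ and $d\le s$ with the following property. Each $\mathcal S_k$ contains an unknown set $S_k$, with $|S_k|\le d$, such that for every $T\in\mathcal S_k$ the conditional hazard of $C$ on $[0,1]$ given $(Y,X_k,\boldsymbol X_{S_k},\boldsymbol X_T)$ is $\lambda_k(y\mid\boldsymbol X_{S_k})$. For each $y$, the function $\lambda_k(y\mid\cdot)$ has $\alpha$-Hölder norm at most $L$.

The last requirement means that the function and its derivatives up to order $\lceil\alpha\rceil-1$ are bounded by $L$, and that the top-order derivatives are Hölder continuous with exponent $\alpha-\lceil\alpha\rceil+1$ and constant $L$.

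Conditions (C1) and (C2) are those of WYY. For the default families, (C3) holds whenever $Y$ and $C$ are independent given the whole vector $\boldsymbol X$ and the censoring hazard is a smooth function of $d$ coordinates. It places no restriction on the joint law of $(\boldsymbol X,Y)$.

**Theorem 1.** *Assume (C3), and put $a=\min(\alpha/d,1/2)$. There are positive constants $A,b,n_0$, depending only on $(\alpha,s,L)$, such that for $n\ge n_0$, every $p$ and $k$, and $An^{-a}\log^3n\le t\le\log^{-3}n$,*
$$\mathrm{pr}(|\widehat\omega_k-\omega_k|\ge t)\le Me^{-bnt^2},\qquad \mathrm{pr}\Big(\max_{k\le p}|\widehat\omega_k-\omega_k|\ge t\Big)\le pe^{-bnt^2}.\tag{3}$$

*(i) (Sure screening.) If $0<\tau<a$, then for all large $n$,*
$$\mathrm{pr}\Big(\max_{k\le p}|\widehat\omega_k-\omega_k|\ge cn^{-\tau}\Big)\le p\exp(-bc^2n^{1-2\tau}).$$
*If (C1) also holds, then $\mathrm{pr}(\mathcal D\subset\widehat{\mathcal A})\ge1-\min(p,M|\mathcal D|)\exp(-bc^2n^{1-2\tau})$.*

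*(ii) (Rank consistency.) If (C2) holds with $0<\kappa<a$, and $\log p=o(n^{1-2\kappa})$, then almost surely*
$$\liminf_{n\to\infty}n^{\kappa}\Big(\min_{k\in\mathcal D}|\widehat\omega_k|-\max_{k\notin\mathcal D}|\widehat\omega_k|\Big)\ge c_1.$$

Every $\tau\in(0,1/2)$ is covered when $\alpha\ge d/2$. Thus a Lipschitz hazard may depend on two unknown covariates, and a hazard with two bounded derivatives on four. For $\tau=0$, part (i) holds with exponent of order $n$ after taking medians over blocks, as explained in the Appendix.

WYY impose smoothness on the survival function of $C$ rather than on its hazard. Their setting is covered by the same construction with a simpler matrix $\Gamma$.

**Proposition 1.** *Suppose that, for each $k$, $Y$ and $C$ are independent given $X_k$. Suppose also that, for $y\in[0,1]$, the conditional hazard of $C$ is at most $L$ and its cumulative hazard is $L$-Lipschitz in $x_k$. Divide $[0,1]$ into $\lceil\sqrt n/\log n\rceil$ equal intervals, take $\mathcal S_k=\{\{k\}\}$, and replace (1) by the indicator that $X_{ki}$ and $X_{kj}$ lie in the same interval. Then Theorem 1 holds with $a=1/2$ and $M=1$.*

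For covariates in $[0,1]$, these hypotheses follow on the follow-up interval from the censoring condition of WYY. Their two derivatives in $x_k$ are weakened to a Lipschitz condition.

We next show that the restrictions in Theorem 1 are necessary. Let $\mathcal P$ be the class of distributions under which $C$ is independent of $(Y,\boldsymbol X)$ given $(X_1,\dots,X_d)$ and has a hazard as in (C3). In this class the censoring covariates are known.

**Theorem 2 (Optimality).** *Let $0<\tau<1/2$, $c>0$ and $p\ge d$. The infima below are over all estimators.*

*(i) If $\tau>\alpha/d$, then*
$$\liminf_{n\to\infty}\,\inf_{\widetilde\omega_1}\,\sup_{\mathcal P}\,\mathrm{pr}(|\widetilde\omega_1-\omega_1|\ge cn^{-\tau})\ge\tfrac12.$$

*(ii) There is $B=B(c)$ such that, if $\log p\ge Bn^{1-2\tau}$ and $n$ is large, then*
$$\inf_{\widetilde\omega}\,\sup_{\mathcal P}\,\mathrm{pr}\Big(\max_k|\widetilde\omega_k-\omega_k|\ge cn^{-\tau}\Big)\ge\tfrac12.$$

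## 4 An Example

We use the following family both here and in the proof of Theorem 2. Given $\boldsymbol X=\boldsymbol x$, let $Y$ and $C$ be independent, with these laws:

- $Y$ is uniform on $(3/4,1)$ with probability $\mu(\boldsymbol x)$, and uniform on $(1/2,3/4)$ otherwise.
- $C=2$ with probability $\pi(\boldsymbol x)$, and $C$ is uniform on $(0,1/2)$ otherwise.

The censoring hazard on $[0,1]$ is $2(1-\pi)I(y<1/2)/\{1-2y(1-\pi)\}$. An observation is statistically equivalent to $\boldsymbol X$ together with a category that has probabilities $1-\pi$, $\pi\mu$ and $\pi(1-\mu)$. The means of $F(Y)$ on the two response intervals differ by $1/2$, so
$$\omega_k=\tfrac12E\big[\{F_k(X_k)-\tfrac12\}\{\mu(\boldsymbol X)-\tfrac12\}\big].\tag{4}$$

**Example 1.** Let the predictors be independent and uniform, and take
$$\pi=\tfrac12(1+x_2),\qquad \mu=\tfrac12+(x_1-\tfrac12)(x_2-\tfrac59)+\tfrac14(x_2-\tfrac12).$$
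Then $\mathcal D=\{1,2\}$, and (4) gives $\omega_1=-1/432$, $\omega_2=1/96$ and $\omega_k=0$ for $k>2$.

Since $E\{(1+X_2)(X_2-5/9)\}=0$, the active predictor $X_1$ is independent of $(Y^*,\delta)$. Consider any rule that ranks the predictors by a common statistic of the sample of $(X_k,Y^*,\delta)$, with ties broken at random. The statistics of $X_1,X_3,\dots,X_p$ are exchangeable. Hence $X_1$ is among the top $n$ predictors with probability at most $n/(p-1)$. This applies in particular to the statistic of WYY.

Condition (C3), on the other hand, holds with $s=d=\alpha=1$ and a suitable $L$. By Theorem 1(ii), utility (2) eventually ranks $X_1$ and $X_2$ first whenever $\log p=O(n^\zeta)$ with $\zeta<1$.

## 5 Conclusion

Spearman screening keeps its complete-data guarantee when censoring depends smoothly on a few unknown covariates. The range of signal exponents is optimal, except that the boundary case $\tau=\alpha/d$ is left undecided.

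The guarantee concerns the new estimator (2), which requires up to $p^{2s}$ weight vectors. This is polynomial for fixed $s$, but much more expensive than marginal screening. The constants and logarithmic factors have not been optimized, and we make no claim about performance in small samples.

## Appendix: Proofs

Fix $k$ and $T\in\mathcal S_k$, and consider the weights for the pair $(S_k,T)$. Throughout, $n$ is large and $A$ denotes a constant depending only on $(\alpha,s,L)$, which may change between occurrences.

In Lemmas 2–6 we condition on $(Y_i,X_{ki},\boldsymbol X_{S_k,i},\boldsymbol X_{T,i})_{i\le n}$. Then $\Gamma$ is fixed, and the $C_i$ are independent with hazards $\lambda_i(y)\in[0,L]$. The process $N_i(y)=I(Y_i^*\le y,\delta_i=0)$ has intensity $\lambda_i(y)I\{i\in R(y)\}$. Almost surely, an observed censoring time differs from every other observed time. Integrands are evaluated at left limits, so they are predictable.

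### A.1 Deterministic inequalities

Put $\eta=1/\rho$. The matrix $\Gamma$ is positive semidefinite with $\Gamma_{ii}\le1$. On the risk set $R$, the matrix $H=\mathrm I-Q$ satisfies $0\preceq H\preceq\mathrm I$ and $H\preceq\Gamma_{RR}/\rho$. Therefore $Q_{jj}\in[1-\eta,1]$, $|H_{ji}|\le\eta$ and $\sum_jH_{ji}^2\le H_{ii}\le\eta$. Since $h=\mathrm I-\mathrm{diag}(Q)^{-1}Q$ on $R$, we obtain
$$|h_{ji}|\le2\eta,\qquad\sum_ih_{ji}^2\le4\eta,\qquad\sum_jh_{ji}^2\le4\eta,\qquad\|h\|_{\rm op}\le3.\tag{5}$$
We write $h_i(y)$ for the $i$th column of $h(y)$.

For an interval of $m$ integers and $0\le l\le\log_2m$, let $\mathcal I_l$ be its partition into consecutive blocks of length $2^l$, the last possibly shorter. For vectors $v_1,\dots,v_{m+1}$ and a block $I=\{r,\dots,r'\}$, write $v(I)=v_{r'+1}-v_r$.

**Lemma 1.** *If $\sum_{r\le m}\langle u_r,v\rangle^2\le\|v\|^2$ for all $v$, then*
$$\Big(\sum_{r\le m}\langle u_r,v_r\rangle^2\Big)^{1/2}\le\|v_1\|+\sum_l\Big(\sum_{I\in\mathcal I_l}\|v(I)\|^2\Big)^{1/2}.$$

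*Proof.* By binary expansion, $\{1,\dots,r-1\}$ is a disjoint union of at most one block $I_l(r)$ from each $\mathcal I_l$. Thus $v_r=v_1+\sum_lv\{I_l(r)\}$, with absent terms read as zero. For each $l$,
$$\sum_r\langle u_r,v\{I_l(r)\}\rangle^2\le\sum_{I\in\mathcal I_l}\sum_r\langle u_r,v(I)\rangle^2\le\sum_{I\in\mathcal I_l}\|v(I)\|^2.$$
Minkowski's inequality completes the proof. ∎

List the subjects as $i_1,\dots,i_n$ in increasing order of $Y^*$, breaking ties by index. Let $Q_r$ be the matrix $Q$ for the set $R_r=\{i_r,\dots,i_n\}$, and let $h^r$ be column $i_r$ of the corresponding matrix $h$. Put $\bar\delta_r=1-\delta_{i_r}$. If $\bar\delta_r=1$, then $h^r=h_{i_r}(Y^*_{i_r})$.

**Lemma 2.** *For every vector $v$ and every $j$,*
$$\sum_r\langle h^r,v\rangle^2\le16\|v\|^2,\qquad\sum_r(h_j^r)^2\le4\eta.$$
*Consequently $B(I)=\sum_{r\in I}\bar\delta_rh^r$ satisfies $\|B(I)\|^2\le16|I|$ for every $I$.*

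*Proof.* Let $u_r=Q_re_{i_r}$, where $e_i$ is the $i$th unit vector. Block inversion gives
$$Q_{r+1}=Q_r-u_ru_r^\top/(Q_r)_{i_ri_r},\qquad Q_{n+1}=0.\tag{6}$$
Hence $\sum_ru_ru_r^\top\preceq Q_1\preceq\mathrm I$, so the $u_r$ satisfy the hypothesis of Lemma 1.

Let $q_{rj}=(Q_r)_{jj}$ while $j\in R_r$, and keep its last value afterwards. By (6), $q_{rj}$ is nonincreasing in $r$, and it lies in $[1-\eta,1]$. With coordinatewise division, $h^r=e_{i_r}-u_r/q_r$.

Apply Lemma 1 to $v_r=v/q_r$. Each sequence $1/q_{rj}$ is monotone with range of length at most $2\eta$, so $\sum_{I\in\mathcal I_l}\|v(I)\|^2\le4\eta^2\|v\|^2$. It follows that
$$\Big(\sum_r\langle h^r,v\rangle^2\Big)^{1/2}\le\{1+2+2\eta(1+\log_2n)\}\|v\|\le4\|v\|.$$

For $j\in R_{r+1}$, (6) gives $(h_j^r)^2\le4(u_r)_j^2\le4(q_{rj}-q_{r+1,j})$, and $h_j^r=0$ for other $j$. Summing over $r$ proves the second inequality. Finally, Cauchy–Schwarz gives $\langle B(I),v\rangle\le4|I|^{1/2}\|v\|$ for all $v$. ∎

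### A.2 Quadratic variation

For bounded predictable processes $c_i$ that vanish when $i\notin R(y)$, put
$$\mathcal M_c(y)=\sum_i\int_0^yc_i\,(dN_i-\lambda_i\,dy'),\qquad \mathcal V_c(y)=\sum_i\int_0^yc_i^2\,(dN_i+\lambda_i\,dy').$$
The next inequality is standard; see Bercu and Touati (2008) for discrete time.

**Lemma 3.** *For $x,v>0$, $\ \mathrm{pr}\{\sup_{y\le1}|\mathcal M_c(y)|\ge\sqrt{2vx},\ \mathcal V_c(1)\le v\}\le2e^{-x}$.*

*Proof.* For all real $u$, $e^{u-u^2/2}-1\le u+u^2/2$. Put $g_i=\theta c_i-\theta^2c_i^2/2$. Then $\exp(\theta\mathcal M_c-\theta^2\mathcal V_c/2)$ is bounded above by the mean-one martingale
$$\exp\Big\{\sum_i\int_0^y g_i\,dN_i-\sum_i\int_0^y(e^{g_i}-1)\lambda_i\,dy'\Big\}.$$
Apply the maximal inequality with $\theta=\pm\sqrt{2x/v}$. ∎

Lemma 2 controls the sum of squared jumps for a fixed test vector. We also need test vectors that depend on the current weights. Let $z^r=\sum_{r'<r}\bar\delta_{r'}\log(1+h^{r'})$, with the logarithm taken coordinatewise.

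**Lemma 4.** *Let $1\le x\le2n/\log^6n$. There is an event $\mathcal E$, of probability at least $1-2(1+\log_2n)e^{-x}$, on which*
$$\sum_r\Big\{\sum_jh_j^r\,\varphi_j(z_j^r)\Big\}^2\le An\tag{7}$$
*simultaneously for all $1$-Lipschitz functions $\varphi_j:\mathbb R\to[-1,1]$.*

*Proof.* Fix $l$ and put $V_l=\sum_{I\in\mathcal I_l}\|B(I)\|^2$. For $r\in I\in\mathcal I_l$, let $v_r=B(I\cap[1,r))$. Expanding the squares and using (5),
$$V_l\le2\sum_r\bar\delta_r\langle v_r,h^r\rangle+4n\eta=2\sum_i\int_0^1c_i\,dN_i+4n\eta.$$
Here $c_i(y)=\langle v_{r(y)},h_i(y)\rangle$, with $r(y)=1+\#\{i:Y_i^*<y\}$ and $v_{n+1}=0$. These processes are predictable.

Lemma 2 and (5) give $\sum_ic_i(y)^2\le A2^l$. Therefore
$$\sum_i\int_0^1|c_i|\lambda_i\,dy\le A\sqrt{n2^l},\qquad\sum_i\int_0^1c_i^2\lambda_i\,dy\le An.$$

Now apply Lemma 1 within a block $I\in\mathcal I_l$, with $u_r=h^r/4$ and increments $\bar\delta_rh^r$. The initial vector is zero. By Lemma 2, the squared increments at each level sum to at most $16|I|$. Hence $\sum_{r\in I}\langle v_r,h^r\rangle^2\le A|I|\log^2n$, and so $\mathcal V_c(1)\le An\log^2n$ almost surely.

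By Lemma 3, with probability at least $1-2e^{-x}$,
$$V_l\le A\big(\sqrt{n2^l}+\sqrt{nx}\log n+n\eta\big)\le A\big(\sqrt{n2^l}+n/\log^2n\big).$$
Let $\mathcal E$ be the event that this holds for all $l\le\log_2n$. On $\mathcal E$ we have $\sum_lV_l^{1/2}\le A\sqrt n$.

Since $|\log(1+u)-u|\le u^2$ for $|u|\le1/2$, the $j$th coordinates of the increment $z(I)$ and of $B(I)$ differ by at most $\sum_{r\in I}(h_j^r)^2$. By Lemma 2,
$$\Big(\sum_{I\in\mathcal I_l}\|z(I)\|^2\Big)^{1/2}\le V_l^{1/2}+4\eta\sqrt n.$$
On $\mathcal E$, the sum of these quantities over $l$ is at most $A\sqrt n$. Applying the $\varphi_j$ does not enlarge increments, so Lemma 1 with $u_r=h^r/4$ gives (7). ∎

### A.3 Bias and concentration of the weights

For $j\in R(y)$, define
$$\varepsilon_j(y)=\lambda_j(y)-\sum_ih_{ji}(y)\lambda_i(y)=\{Q(y)\lambda(y)\}_j/Q_{jj}(y),$$
and put $\varepsilon_j(y)=0$ otherwise.

**Lemma 5.** *Under (C3), $\sum_j|\varepsilon_j(y)|\le An^{1-a}\log^3n$ for every $y\in[0,1]$.*

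*Proof.* Let $d'=|S_k|$. Since $ad'\le\alpha$, the function $\lambda_k(y\mid\cdot)$ has $ad'$-Hölder norm at most $A$. On each dyadic cube of side $2^{-l}$, let $P_l$ be its Taylor polynomial of degree $\lceil ad'\rceil-1\le s$ at the lower corner. Put $P_{-1}=0$.

The uniform error of $P_l$ is at most $A2^{-lad'}$. By equivalence of norms on polynomials, the coefficients of $P_l-P_{l-1}$ in the rescaled monomials of each level-$l$ cube are also at most $A2^{-lad'}$.

Take $l_*=\lceil(\log_2n)/d'\rceil\le J$, and telescope $P_{l_*}$ over the levels. With $\phi=(\phi_{S_k},\phi_T)/\sqrt2$, this gives $P_{l_*}=\phi^\top\beta$, where
$$\|\lambda_k(y\mid\cdot)-P_{l_*}\|_\infty\le An^{-a},\qquad\|\beta\|^2\le AJ\sum_{l\le l_*}2^{ld'(1-2a)}\le An^{1-2a}\log^2n.$$

Let $\Phi_R$ have rows $\phi(\boldsymbol X_i)^\top$, $i\in R=R(y)$, so that $\Gamma_{RR}=\Phi_R\Phi_R^\top$. Since $Q^2\preceq Q$, the ridge regression identity yields
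$$\|Q\lambda\|^2\le\lambda^\top Q\lambda=\min_{\beta'}\big\{\|\lambda_R-\Phi_R\beta'\|^2+\rho\|\beta'\|^2\big\}\le An^{1-2a}\log^6n.$$
The lemma follows from $\sum_j|\varepsilon_j|\le2\sqrt n\,\|Q\lambda\|$. ∎

To count the weights that approach the cap, we use the function $g(u)=e^{-1/u}I(u>0)$. It is nondecreasing and has bounded derivatives of every order. We claim that, for all $u$ and $|h|\le2\eta$,
$$g(u+h)\le g(u)+g'(u)h+Ah^2\{\rho g(u)+n^{-1}\}.\tag{8}$$
Let $\xi$ lie between $u$ and $u+h$. We have $g''(\xi)\le\xi^{-4}g(\xi)$ for $\xi>0$ and $g''(\xi)=0$ otherwise. If $u\ge1/(4\log n)$, then $\xi\ge u/2$ and $|1/u-1/\xi|\le64\eta\log^2n\le1$, so $g''(\xi)\le A\rho g(u)$. If $u<1/(4\log n)$ and $\xi>0$, then $\xi\le1/(2\log n)$, so $g''(\xi)\le Ae^{-1/(2\xi)}\le A/n$. Taylor's theorem gives (8).

Fix $f\in[-1,1]^n$, and consider the two choices
$$v_j(y)=g'\{z_j(y-)-Ly\}\qquad\text{and}\qquad v_j(y)=f_j\psi'\{z_j(y-)\}.\tag{9}$$
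Both are bounded. Hence Lemma 5 gives, for either choice,
$$\sup_{y\le1}\Big|\sum_j\int_0^yv_j\varepsilon_j\,dy'\Big|\le A\Delta_n,\qquad\Delta_n=n^{1-a}\log^3n.\tag{10}$$
Smoothness enters the rest of the upper-bound proof only through (10).

**Lemma 6.** *Suppose that (10) holds and $1\le x\le2n/\log^6n$. With probability at least $1-(6+2\log_2n)e^{-x}$,*
$$\Big|\sum_jf_j(w_j-1)\Big|\le A(\sqrt{nx}+\Delta_n).$$

*Proof.* Define
$$G(y)=\sum_jg\{z_j(y)-Ly\},\qquad U(y)=\sum_jf_j\{1-N_j(y)\}\psi\{z_j(y)\}.$$
Then $G(0)=0$ and $U(1)-U(0)=\sum_jf_j(w_j-1)$. If subject $i\in R(y)$ is censored at time $y$, the two processes jump by
$$c_i^G=\sum_j\big[g\{z_j+\log(1+h_{ji})-Ly\}-g(z_j-Ly)\big],$$
$$c_i^U=-f_i\psi(z_i)+\sum_jf_j\big[\psi\{z_j+\log(1+h_{ji})\}-\psi(z_j)\big].$$

*Step 1: the martingale parts.* By Taylor expansion and (5), each jump has the form $c_i=\langle v(y),h_i(y)\rangle+O(1)$, with the corresponding $v$ from (9). The operator bound in (5) gives $\sum_i\lambda_ic_i^2\le An$ at every time.

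On $\mathcal E$, the sum of squared realized jumps is also at most $An$. For $U$, this follows directly from (7). For $G$, write
$$g'(z-Ly)=g'(z)-L\int_0^1I(u<y)\,g''(z-Lu)\,du.$$
Apply (7) to constant multiples of $g'$ and of each $g''(\cdot-Lu)$, and then use Minkowski's inequality.

Thus $\mathcal V_c(1)\le An$ on $\mathcal E$ in both cases. By Lemmas 3 and 4, with the stated probability,
$$\sup_{y\le1}|\mathcal M_{c^G}(y)|+\sup_{y\le1}|\mathcal M_{c^U}(y)|\le A\sqrt{nx}.\tag{11}$$
We work on this event.

*Step 2: few weights approach the cap.* The process $G-\mathcal M_{c^G}$ has derivative $\sum_{i\in R}\lambda_ic_i^G-L\sum_jg'(z_j-Ly)$. Use $\log(1+h)\le h$, the monotonicity of $g$, (8), (5), $\lambda_j\le L$ and $\rho\eta=1$. The derivative is then at most
$$-\sum_jg'(z_j-Ly)\,\varepsilon_j+A\{G(y)+1\}.$$
By (10), (11) and Gronwall's inequality, $\sup_yG(y)\le A(\sqrt{nx}+\Delta_n)$. Since $z_j>L+1/2$ implies $g(z_j-Ly)\ge e^{-2}$,
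$$\sup_{y\le1}\#\{j:z_j(y)>L+\tfrac12\}\le A(\sqrt{nx}+\Delta_n).\tag{12}$$

*Step 3: the drift of $U$.* The process $U-\mathcal M_{c^U}$ has derivative
$$\sum_{j\in R}f_j\Big(-\lambda_j\psi(z_j)+\sum_i\lambda_i\big[\psi\{z_j+\log(1+h_{ji})\}-\psi(z_j)\big]\Big).$$
If $z_j\le L+1/2$, the square bracket equals $e^{z_j}h_{ji}$. The $j$th term is then exactly $-f_j\psi'(z_j)\varepsilon_j$.

For any other $j$, the square bracket is $\psi'(z_j)h_{ji}+O(h_{ji}^2)$. By (5), the $j$th term is then $-f_j\psi'(z_j)\varepsilon_j+O(1)$.

Integrating over $[0,1]$ and applying (10), (11) and (12) completes the proof. ∎

### A.4 Proof of Theorem 1

Put $a_i=\widehat F_k(X_{ki})-1/2$, $\chi_{ij}=\chi(Y_i,Y_j)$ and $\bar\omega_k=n^{-2}\sum_{i,j}a_i\chi_{ij}$. This complete-data statistic is a V-statistic of order three with a bounded kernel of mean $\omega_k$. Its bias is $O(1/n)$, and changing one observation changes it by $O(1/n)$. McDiarmid's inequality gives $|\bar\omega_k-\omega_k|\le A\sqrt{x/n}$ with probability at least $1-2e^{-x}$, for $x\ge1$.

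Since $w_i=0$ for censored subjects,
$$\widehat\omega_k^{S_k,T}-\bar\omega_k=\frac1{n^2}\sum_iw_ia_i\sum_j(w_j-1)\chi_{ij}+\frac1n\sum_i(w_i-1)\frac{a_i}n\sum_j\chi_{ij}.$$
The weights are bounded. Apply Lemma 6 to the $n$ vectors $(\chi_{ij})_j$ and to the vector $(a_in^{-1}\sum_j\chi_{ij})_i$, all of which are fixed by our conditioning. With unconditional probability at least $1-n^2e^{-x}$,
$$|\widehat\omega_k^{S_k,T}-\omega_k|\le A\big(\sqrt{x/n}+n^{-a}\log^3n\big).$$

Take $x=b_0nt^2+2\log n$ with $b_0\le1$ small. This is admissible because $t\le\log^{-3}n$. If the constant in the lower limit for $t$ is large enough, we obtain
$$\mathrm{pr}(|\widehat\omega_k^{S_k,T}-\omega_k|\ge t)\le e^{-b_0nt^2}.\tag{13}$$

By the symmetry of the pairwise estimates,
$$\min_{T\in\mathcal S_k}\widehat\omega_k^{S_k,T}\le\widehat\omega_k\le\max_{T\in\mathcal S_k}\widehat\omega_k^{S_k,T}.\tag{14}$$
A union bound over $T$ proves the first inequality in (3) for any $b\le b_0$. Take $b=b_0/(s+1)$. A further union bound over $k$ bounds the second probability in (3) by
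$$\min\{1,(pe^{-bnt^2})^{s+1}\}\le pe^{-bnt^2}.$$

For (i), take $t=cn^{-\tau}$. Under (C1), an active predictor can be omitted only if its estimation error is at least $t$.

For (ii), take $t=\epsilon n^{-\kappa}$ with any $\epsilon>0$. The resulting bounds in (3) are summable in $n$. The Borel–Cantelli lemma gives $n^\kappa\max_k|\widehat\omega_k-\omega_k|\to0$ almost surely, and (C2) completes the proof. ∎

*The case $\tau=0$.* By (13), there is a fixed sample size $m$ at which $\widehat\omega_k^{S_k,T}$ has error below $c$ with probability at least $3/4$. Replace each pairwise estimate by its median over $\lfloor n/m\rfloor$ disjoint subsamples of size $m$. Hoeffding's inequality bounds the failure probability for the pair $(S_k,T)$ by $\exp(-\lfloor n/m\rfloor/8)$. The argument from (14) onwards is unchanged.

### A.5 Proof of Proposition 1

The new matrix $\Gamma$ is positive semidefinite with unit diagonal. It therefore suffices to verify (10) with $a=1/2$.

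Let $K=\lceil\sqrt n/\log n\rceil$. Fix one of the $K$ intervals, and let $m(y)$ be the number of its subjects at risk. For distinct subjects at risk in this interval, $h_{ji}=1/\{\rho+m(y)-1\}$. Coefficients between different intervals vanish. Thus, for $j\in R(y)$,
$$\varepsilon_j=\frac{\rho\lambda_j}{\rho+m-1}+\varepsilon_j',\qquad\varepsilon_j'=\sum_i\frac{\lambda_j-\lambda_i}{\rho+m-1},$$
where $i$ ranges over the subjects at risk in the interval. The first terms, summed over all subjects and intervals, are at most $\rho LK$.

The cumulative hazards of $i$ and $j$ differ by at most $L/K$. While $i$ is at risk, $1/(\rho+m-1)$ is nondecreasing and at most $1/m(Y_i^*)$. Integration by parts gives
$$\sup_y\Big|\int_0^{y\wedge Y_j^*}\varepsilon_j'\,dy'\Big|\le\frac{2L}K\sum_i\frac1{m(Y_i^*)}\le\frac{2L(1+\log n)}K,$$
where the sum is now over all subjects in the interval.

Since $h\ge0$, each $z_j$ is nondecreasing. Both functions $v_j$ in (9) therefore have total variation at most $A$. For the second, this holds because $\psi'$ is bounded and unimodal. For the first, the variation is at most
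$$L\|g''\|_\infty+\int_{\mathbb R}\sup_{0\le u\le L}|g''(z-u)|\,dz<\infty.$$
A second integration by parts bounds the left side of (10) by $A(\rho K+nK^{-1}\log n)\le A\sqrt n\log^3n$. ∎

### A.6 Proof of Theorem 2

*Part (i).* We use the family of Section 4, with $X_{d+1},\dots,X_p$ taken as independent uniform noise. For an even integer $m$, divide $[0,1]^d$ into $K=m^d$ equal cubes. Inside each cube $q$, take two disjoint closed subcubes $E_q$ and $E_q'$ in fixed relative positions. Let $\varphi_q$ be a rescaled smooth bump with values in $[0,1]$, supported in the interior of $q$, equal to $1$ on $E_q$ and to $0$ on $E_q'$.

Given $u_q\in[1/4,1/2]$, spread mass $u_q/K$ uniformly on $E_q$ and mass $(1-u_q)/K$ uniformly on $E_q'$. Given signs $\xi_q$ and $\zeta_q$, put $\gamma=c_0m^{-\alpha}$ and
$$\pi=\pi_0\Big(1+\gamma\sum_q\frac{\xi_q\varphi_q}{u_q}\Big),\qquad\mu=\frac12+\sum_q\frac{\zeta_q\,I_{E_q}}{16(u_q+\gamma\xi_q)}.$$
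Fix $\pi_0<1$ close to $1$, and then fix $c_0$ small. Both functions are then probabilities, and the Hölder norm of $1-\pi$ can be made arbitrarily small, uniformly in $m$. Hence all these distributions belong to $\mathcal P$.

Each cube has probability $1/K$. Given that a subject lies in $q$, the law of its observation is affine in $(u_q,\xi_q,\zeta_q)$, because on $E_q$
$$u_q\pi=\pi_0(u_q+\gamma\xi_q),\qquad u_q\pi\mu=\pi_0\{(u_q+\gamma\xi_q)/2+\zeta_q/16\}.$$

Let $r_q$ be the conditional mean of $F_1(X_1)-1/2$ on $E_q$. It depends only on the $u$'s. Since $F_1(j/m)=j/m$, we have $|r_q-\bar r_q|\le1/m$, where $\bar r_q+1/2$ is the first coordinate of the centre of $q$. Also $\bar r_q\ne0$ and $K^{-1}\sum_q|\bar r_q|=1/4$. By (4),
$$\omega_1=\frac1{32K}\sum_qr_q\Big(\zeta_q-\frac{\gamma\xi_q\zeta_q}{u_q}\Big)+O(\gamma^2).\tag{15}$$

Put $\theta=\tau d/\alpha>1$, and fix an integer $D>\theta/(\theta-1)$. We define two priors, each independent across cubes. Under both, $Z_q$ is binomial$(D,1/2)$, $u_q=1/4+Z_q/(4D)$, and $\zeta_q$ is an independent uniform sign. Under $\Pi_0$, $\xi_q$ is a further independent uniform sign. Under $\Pi_1$,
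$$\xi_q=-\mathrm{sign}(\bar r_q)(-1)^{Z_q}\zeta_q.$$

A $D$th finite difference annihilates polynomials of degree below $D$, so $E\{(-1)^{Z_q}u_q^j\}=0$ for $j<D$. The two priors therefore have the same moments of $(u_q,\xi_q,\zeta_q)$ of total degree below $D$. In contrast,
$$\sigma=E\{(-1)^{Z_q}/u_q\}=\int_0^\infty e^{-z/4}\Big(\frac{1-e^{-z/(4D)}}2\Big)^Ddz>0.$$

Because $\alpha<d/2$, we have $K^{-1/2}=o(\gamma)$. Chebyshev's inequality applied to (15) shows that $\omega_1/\gamma$ tends in probability to $0$ under $\Pi_0$ and to $\sigma/128$ under $\Pi_1$. Choose $m$ so that $\gamma\sigma/128\sim3cn^{-\tau}$. Then $K\asymp n^\theta$.

The cube labels of the subjects are independent of the parameters and have the same law under both priors. If every cube contains fewer than $D$ subjects, the conditional likelihood has degree below $D$ in the parameters of each cube. The two mixture laws then coincide given the labels. Their total variation distance is therefore at most $K(n/K)^D\to0$.

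An estimator with error below $cn^{-\tau}$ would distinguish the priors by comparison with $3cn^{-\tau}/2$, outside an event of vanishing prior probability. Its two failure probabilities must therefore sum to at least $1-o(1)$. This proves (i).

*Part (ii).* Let $C=2$, and let $\boldsymbol X$ be uniform on $[0,1]^p$. Under the $k$th hypothesis, give $Y$ the conditional density $1+\vartheta(2x_k-1)(2y-1)$, where $\vartheta=72cn^{-\tau}\le1$. Then $\omega_k=\vartheta/36=2cn^{-\tau}$, and all other indices vanish. An estimator with maximal error below $cn^{-\tau}$ thus identifies $k$.

The Kullback–Leibler divergence of one observation from the uniform law is at most the corresponding $\chi^2$ divergence, which is $\vartheta^2/9$. By Fano's inequality, the average probability of identifying $k$ is at most $(n\vartheta^2/9+\log2)/\log p$. This is at most $1/2$ when $B$ is large. ∎
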